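# The Minimax Price of Data-Dependent Initialization in Personalized Subspace Learning for Multi-view Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tucker personalized subspace PCA (TPS-PCA) estimates the shared and private subspaces of $K$ tensors after projecting them onto preliminary loading estimates. Its theory assumes only that these initializers are accurate. We study how much this assumption can deliver when the initializers have sine error at most $\delta$ and may depend on the data. There are $n$ subjects, observations of order $L$ and mode dimension $p$, and signal strength $\lambda$. The noise is Gaussian, and the ranks, condition numbers and misalignment are fixed.

For large $n$ with $n\le\lambda^2\le c_0p$ and $K\lambda^4\le c_0np^L$, every estimator of the shared or private subspace has worst-case squared error at least of order $\min\{1,\delta^2p/\lambda^2\}$. This term does not decrease with $K$ in that range, and it is absent for equally accurate initializers that are independent of the noise. We prove an upper bound with the same term, and an example shows that the existing shared-subspace bound for TPS-PCA fails without it.

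For rank-one matrix observations with no private part, fixed $K$, $n=o(p)$ and $\lambda=\beta\sqrt p$, we find the exact constant. As $p\to\infty$ and then $\delta\to0$, the minimax risk divided by $\delta^2$ tends to $8\Psi(\beta)/\beta^2$. Here $\Psi(\beta)$ is the harmonic mean of the average of two independent Marchenko–Pastur variables. The constant of TPS-PCA is $8/\beta^2$, and a one-step correction approaches the optimum.

## 1. Introduction

Multi-view data record the same subjects in several ways, and a basic task is to separate the variation common to all views from the variation particular to one (Lock et al., 2013; Feng et al., 2018; Shi and Kontar, 2024). Qin et al. (2026) study this task for tensor-valued observations. Their method, TPS-PCA, compresses each view with preliminary estimates of its Tucker loadings and then averages the resulting subject-mode projections. For the shared subspace they state the rate

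$$
\|\hat V\hat V^\top-VV^\top\|_F^2=O_p\Big(\frac{n}{K\lambda^2}+\frac{n^2}{\lambda^4}\Big),\tag{1}
$$

where $\lambda=\sqrt n\,\sigma_{\min}$ in their notation. The mode dimension $p$ does not appear. Their Assumption 2 asks that the preliminary loadings have sine error at most $1/2$, and their Assumption 4 asks that $p\lesssim n$.

Conditions of the first kind are common in tensor estimation (Zhang and Xia, 2018). They let the loadings come from any source, and Qin et al. mention both the present data and transfer learning. Outside knowledge is most valuable when $\lambda^2\ll p$, because a view is then too weak to reveal its own loadings. Such knowledge need not be independent of the data: the loadings may have been learned from a corpus containing the present sample, or fine-tuned on it. This raises the question: *if accuracy is all that is known about the initializers, how well can the shared and private subspaces be estimated?*

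The existing literature leaves this open in three respects. First, the minimax lower bounds for joint and individual subspaces (Yang and Ma, 2025; Song et al., 2026; Qin et al., 2026) do not involve an initializer. Errors that persist as $K$ grows are known for particular spectral algorithms (Yang and Ma, 2025; Li and Lyu, 2025), but those results do not constrain other estimators.

Second, the minimax theory of Balakrishnan et al. (2023) for black-box pilot estimates takes the pilot to be independent of the sample. McGrath and Mukherjee (2022) show that specific estimators of a doubly robust functional lose optimality without sample splitting. Neither work decides whether a better estimator could undo the dependence in a tensor model.

Third, an estimator that sees the whole tensor can inspect how the initializer correlates with it. It is therefore unclear whether projection is the best use of an initializer.

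### 1.1 Contributions

All results are for Gaussian noise and fixed ranks, condition numbers and misalignment.

First, we show that (1) does not hold under its stated assumptions when $K$ and $\sigma_{\min}$ diverge (Proposition 1). It holds after adding $\delta^2(n+p)/\lambda^2$, where $\delta$ is the accuracy of the initializer. It also holds unchanged, for every $p$, if the initializer is independent of the noise (Theorem 2).

Second, we show that no estimator can remove the new term when the data alone are uninformative (Theorem 3). In that regime, with $n\ll\lambda^2$, an independent initializer of accuracy $1/2$ gives consistency. A possibly dependent one guarantees consistency if and only if $\delta=o(\lambda/\sqrt p)$. Thus the condition $p\lesssim n$ cannot simply be dropped, whatever method is used. The proof transports the posterior law of the loadings under each hypothesis to one common law.

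Third, for rank-one matrix observations with fixed $K$ and $n=o(p)$, we obtain the exact minimax constant as $\delta\to0$ (Theorem 5). It is strictly smaller than that of TPS-PCA, and it vanishes at a logarithmic rate as $\lambda^2/p\uparrow1$.

Several tools are borrowed. Moving competing laws to a common one is a classical idea in robust statistics (Donoho and Liu, 1988). The duality between transport and the sensitivity of an estimator, which guided Theorem 5, underlies the Wasserstein–Cramér–Rao theory of Li and Zhao (2023) and García Trillos et al. (2025). El Alaoui et al. (2022) studied the transport distance between Gibbs measures with correlated disorder in connection with sampling. Other sources are credited where they are used.

### 1.2 Organization and Notations

Section 2 defines the problem, Section 3 the estimators, and Section 4 states the results. Section 5 concludes. All proofs are in the appendix.

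We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathcal O(p,d)$ for the $p\times d$ matrices with orthonormal columns, and $e_i$ for the standard basis vectors. Put $P_V=VV^\top$, $P^\perp=I-P$ and $\ell(\hat V,V)=\|P_{\hat V}-P_V\|_F^2$. A tensor is identified with a multilinear form, and $\|\cdot\|_{\rm inj}$ is its maximum over unit vectors. For $X\in\mathbb R^{n\times p^L}$ and $w\in\mathbb R^n$, the slice $X_w$ is $X^\top w$ viewed as an order-$L$ tensor.

## 2. Problem Formulation

We use the model of Qin et al. (2026) with views of a common shape. After matricization along the subject mode, view $k\in[K]$ is

$$
X^{(k)}=[V,W^{(k)}]\,C^{(k)}(U^{(k)}_\otimes)^\top+Z^{(k)},\qquad U^{(k)}_\otimes=U_1^{(k)}\otimes\cdots\otimes U_L^{(k)}.\tag{2}
$$

Here $V\in\mathcal O(n,r_s)$ is shared, $[V,W^{(k)}]\in\mathcal O(n,r)$, $U_j^{(k)}\in\mathcal O(p,d)$ and $C^{(k)}\in\mathbb R^{r\times d^L}$. The parameter space $\Theta$ consists of all such matrices with

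$$
\lambda\le\sigma_r(C^{(k)})\le\sigma_1(C^{(k)})\le\kappa\lambda,\qquad\Big\|\frac1K\sum_{k}P_{W^{(k)}}\Big\|\le1-\theta .
$$

A **$\delta$-initializer** is a measurable, possibly randomized rule that takes the parameter and the data and returns $\hat U_j^{(k)}\in\mathcal O(p,d)$ with

$$
\max_{j,k}\|\sin\Theta(\hat U_j^{(k)},U_j^{(k)})\|\le\delta\quad\text{almost surely}.\tag{3}
$$

Its access to the parameter represents outside knowledge. For $\delta=1/2$, condition (3) is Assumption 2 of Qin et al.

An estimator is an $\mathcal O(n,r_s)$-valued function of all the $X^{(k)}$ and $\hat U_j^{(k)}$. The minimax risk is

$$
\mathcal R_V(\delta)=\inf_{\hat V}\ \sup_{\Theta}\ \sup_{\delta\text{-initializers}}\mathbb E\,\ell(\hat V,V).
$$

When $r>r_s$, we define $\mathcal R_W(\delta)$ in the same way for $W^{(1)}$. The worst-case risks of TPS-PCA are denoted by $\mathcal R_V^{\rm TPS}$ and $\mathcal R_W^{\rm TPS}$.

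## 3. Methodology

We first recall TPS-PCA.

> **Algorithm 1** (Qin et al., 2026).
> 1. Let $\tilde P^{(k)}$ project onto the leading $r$ left singular vectors of $\tilde M^{(k)}=X^{(k)}\hat U_\otimes^{(k)}$.
> 2. Let $\hat V$ hold the leading $r_s$ eigenvectors of $K^{-1}\sum_k\tilde P^{(k)}$.
> 3. Let $\hat W^{(k)}$ hold the leading $r-r_s$ eigenvectors of $P_{\hat V}^\perp\tilde P^{(k)}P_{\hat V}^\perp$.

Our second estimator is for $L=2$, $d=r=r_s=1$ and $\lambda=\beta\sqrt p$. It uses a single view, whose index we drop. Define

$$
H_w=\frac1{\sqrt p}\begin{pmatrix}0&X_w\\X_w^\top&0\end{pmatrix},\qquad\hat x=\frac1{\sqrt2}\begin{pmatrix}\hat U_1\\\hat U_2\end{pmatrix},\qquad a_b(s)=1+b^2-bs .
$$

Under $\mathbb E_b$, let $a,a'$ be independent Marchenko–Pastur variables with ratio $b^2$. Their law has an atom of mass $(1-b^{-2})_+$ at zero and density

$$
f_b(a)=\frac{\sqrt{(4b^2-(a-1-b^2)^2)_+}}{2\pi b^2a}.
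$$

With $R=2(1+\kappa\beta)^2$ and an integer $N\ge1$, put $\varphi_N(y)=R^{-1}\sum_{i=0}^{N-1}(1-y/R)^i$. On $[0,R]$ we have $\varphi_N>0$, $y\varphi_N(y)\le1$ and $\varphi_N(y)\uparrow1/y$. Define polynomials $q_{ij}(b)$ and $\Gamma(b)$ by

$$
\varphi_N\big(a_b(s)+a_b(s')\big)=\sum_{i,j}q_{ij}(b)s^is'^j,\qquad\Gamma(b)=b\,\mathbb E_b\varphi_N(a+a').
$$

> **Algorithm 2** (One-step correction).
> 1. Let $\tilde v=\tilde M/\|\tilde M\|$. Let $\hat b$ be the point of $[\beta,\kappa\beta]$ nearest to $\|\tilde M\|/\sqrt p$.
> 2. Define $F^{ij}\in\mathbb R^n$ by $\langle F^{ij},h\rangle=\hat x^\top H_{\tilde v}^iH_hH_{\tilde v}^j\hat x$ for all $h\in\mathbb R^n$.
> 3. Return the unit vector $\check v$ proportional to $\tilde v+\Gamma(\hat b)^{-1}\sum_{i,j}q_{ij}(\hat b)P_{\tilde v}^\perp F^{ij}$.

For fixed $N$ this takes $O(np^2)$ operations. The weights approximate $1/(a+a')$, the kernel that also appears in the optimal transport map between nearby posteriors; see (9).

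## 4. Theory

**Assumption 1 (Noise and ranks).** The entries of all $Z^{(k)}$ are independent $N(0,1)$. The quantities $L\ge1$, $1\le r_s\le r\le d$, $\kappa>1$ and $0<\theta\le1/3$ are fixed. Moreover $K\ge2$, $n\ge2r$, $p>d$, $\lambda^2\ge n$ and $0\le\delta\le1/2$.

Assumption 1 is in force throughout, and implicit constants may depend on its fixed quantities. The next two assumptions describe separate regimes.

**Assumption 2 (Weak views).** For a small constant $c_0>0$ and a large constant $n_0$, both depending only on $L$ and $d$,

$$
n\ge n_0,\qquad\lambda^2\le c_0p,\qquad K\lambda^4\le c_0np^L .
$$

**Assumption 3 (Rank-one matrix observations).** We have $L=2$, $d=r=r_s=1$ and $\lambda=\beta\sqrt p$. The numbers $\beta>0$ and $K$ are fixed, and $n=o(p)$ as $p\to\infty$.

For $L\ge2$, the last condition of Assumption 2 follows from the second whenever $K\le np^{L-2}$.

### 4.1 Upper bounds for TPS-PCA

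**Proposition 1 (Error of TPS-PCA under a tilted initializer).** Let $\tau=L\delta\sqrt p/(\lambda\sqrt{1-\delta^2})$. There are a parameter in $\Theta$ and a $\delta$-initializer for which TPS-PCA satisfies

$$
\mathbb E\bigg(\sqrt{\ell(\hat V,V)}-\sqrt{\frac{2\tau^2}{1+\tau^2}}\bigg)^2\lesssim\frac n{K\lambda^2}+\frac{n^2}{\lambda^4}+\frac1{\lambda^2}.
$$

Take $p=n$, $\delta=1/2$ and $\lambda^2=n\sigma^2$, and let $n,K,\sigma\to\infty$. All four assumptions of Qin et al. hold. Yet $\sigma^2\ell(\hat V,V)\to2L^2/3$ in probability, whereas (1) would give the limit zero. Their proof holds the initializer fixed and treats the projected noise as centered, which (3) does not justify.

**Theorem 2 (Upper bounds).** We have

$$
\mathcal R_V^{\rm TPS}(\delta)\lesssim\frac n{K\lambda^2}+\frac{n^2}{\lambda^4}+\frac{\delta^2(n+p)}{\lambda^2},\qquad\mathcal R_W^{\rm TPS}(\delta)\lesssim\frac{n+\delta^2p}{\lambda^2}.
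$$

For initializers independent of the noise, the same bounds hold with the terms containing $\delta$ deleted.

**Remark (Rate comparison).** When $p\lesssim n$, Theorem 2 confirms the private-subspace rate of Qin et al. It also restores (1) when $\delta^2\lesssim1/K+n/\lambda^2$, and in particular when $K$ is bounded.

### 4.2 Minimax optimality

The additional term is not particular to TPS-PCA.

**Theorem 3 (Information lower bound).** Under Assumption 2,

$$
\mathcal R_V(\delta)\gtrsim\frac n{K\lambda^2}+\min\Big\{1,\frac{\delta^2p}{\lambda^2}\Big\},\qquad\mathcal R_W(\delta)\gtrsim\frac n{\lambda^2}+\min\Big\{1,\frac{\delta^2p}{\lambda^2}\Big\}.
$$

Assumption 2 implies $n\le p$, and the loss is bounded. Hence Theorems 2 and 3 give the following.

**Corollary 4 (Minimax rates).** Under Assumption 2, $\mathcal R_W(\delta)\asymp\min\{1,(n+\delta^2p)/\lambda^2\}$. If also $K\le\lambda^2/n$ or $\delta^2p\ge n^2/\lambda^2$, then

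$$
\mathcal R_V(\delta)\asymp\min\Big\{1,\frac{n/K+\delta^2p}{\lambda^2}\Big\}.
$$

TPS-PCA attains both rates.

**Remark (The number of views).** Within Assumption 2, the lower bound stops decreasing at $K\asymp n/(\delta^2p)$. This happens even though the initializer in the proof never combines data across views.

The restriction on $K$ has the right order for fixed $\delta>0$. Indeed, when $r=r_s$, the SVD of $[X^{(1)},\dots,X^{(K)}]$ needs no initializer and has risk $O(n/(K\lambda^2)+np^L/(K\lambda^4))$ (Cai and Zhang, 2018, Theorem 3).

### 4.3 The exact minimax constant

Define

$$
\Psi(\beta)=\Big(\mathbb E_\beta\frac2{a+a'}\Big)^{-1},
$$

with $\Psi(\beta)=0$ when the expectation is infinite.

**Theorem 5 (Exact constant).** Under Assumption 3,

$$
\lim_{\delta\to0}\limsup_{p\to\infty}\Big|\frac{\mathcal R_V(\delta)}{\delta^2}-\frac{8\Psi(\beta)}{\beta^2}\Big|=0,\qquad\lim_{\delta\to0}\limsup_{p\to\infty}\Big|\frac{\mathcal R^{\rm TPS}_V(\delta)}{\delta^2}-\frac{8}{\beta^2}\Big|=0 .
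$$

For every $\epsilon>0$ there is $N=N(\epsilon,\beta,\kappa)$ such that, in the same iterated limit, the worst-case risk of Algorithm 2 divided by $\delta^2$ is at most $8\Psi(\beta)/\beta^2+\epsilon$.

**Remark (Efficiency of TPS-PCA).** Neither constant depends on $K$, and $\Psi(\beta)$ is the efficiency of TPS-PCA. By Lemma 6, $\Psi$ is nonincreasing, is smaller than one, and tends to one as $\beta\to0$. It is positive exactly when $\beta<1$, and

$$
\Psi(\beta)\sim\frac{\pi}{4\log\{1/(1-\beta)\}}\qquad\text{as }\beta\uparrow1.
$$

So an error of order $\delta^2$ is unavoidable exactly when $\lambda^2<p$, while TPS-PCA incurs one for every $\beta$.

## 5. Discussion

For weak views, the accuracy of an initializer does not determine its value. Possible dependence on the noise acts like an increase of the effective dimension from $n/K$ to $n/K+\delta^2p$. Learning the loadings from separate subjects avoids this cost. Our bounds are worst-case over (3), so they do not say that a particular initializer, such as higher-order orthogonal iteration, behaves badly.

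The exact constant remains open for higher ranks and for $L\ge3$. The posterior is no longer nearly Gaussian when $L\ge3$, and we do not know the largest value of $\lambda^2/p$ at which the $\delta^2$ term persists.

# Appendix

## A. Proof of the Theoretical Results

The constructions start from a *reference parameter*. It has $U_j^{(k)}=[e_1,\dots,e_d]$ and signal

$$
\lambda\sum_{i=1}^rv_i^{(k)}\otimes e_i^{\otimes L},\tag{4}
$$

where $v_i^{(k)}$ are the columns of $[V,W^{(k)}]$. The odd views have one private subspace, and the even views have another, orthogonal to it. Then $\|K^{-1}\sum_kP_{W^{(k)}}\|\le\lceil K/2\rceil/K\le2/3$, so this parameter lies in $\Theta$.

Let $v_0$ be the first column of $V$. Let $\mathbb H\subset\mathbb R^n$ be the orthogonal complement of all the $v_i^{(k)}$, so that $\dim\mathbb H\ge n-2r+1$. Facts (F1)–(F5) are listed in Appendix C.

### A.1 Proof of Proposition 1

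Use the reference parameter and fix a unit vector $h\in\mathbb H$. In each view, let $z_j\in{\rm span}(e_{d+1},\dots,e_p)$ have coordinates $Z_h(e_1,\dots,e_i,\dots,e_1)$ for $i>d$, with $e_i$ in position $j$. The initializer replaces the first column of $U_j$ by

$$
\sqrt{1-\delta^2}\,e_1+\delta z_j/\|z_j\|.
$$

This satisfies (3).

The initializer depends only on $Z_h$. Hence $P_h^\perp Z\hat U_\otimes$, completed by an auxiliary Gaussian row in direction $h$, is a standard Gaussian matrix $E$. These matrices are independent across views.

Now expand the row $h^\top Z\hat U_\otimes$ multilinearly. Its entry $(1,\dots,1)$ contains the term $\delta(1-\delta^2)^{(L-1)/2}\sum_j\|z_j\|$. Every other term of the row involves only entries of $Z_h$ that are not coordinates of any $z_j$. Given the $z_j$, each such term is centered Gaussian with variance at most one. Also $\mathbb E(\|z_j\|-\sqrt p)^4\lesssim1$.

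It follows that $\tilde M^{(k)}=M_k+E_k+D_k$ with $\mathbb E\|D_k\|^4\lesssim1$, where the nonzero columns of $M_k$ are

$$
\lambda(1-\delta^2)^{L/2}(v_0+\tau h),\quad\lambda v_2^{(k)},\ \dots,\ \lambda v_r^{(k)} .
$$

Let $V_*$ be $V$ with $v_0$ replaced by $(v_0+\tau h)/\sqrt{1+\tau^2}$. Lemma 2 with $\epsilon=0$ bounds $\mathbb E\ell(\hat V,V_*)$ by the right side of the proposition. Since $\ell(V_*,V)=2\tau^2/(1+\tau^2)$, the triangle inequality finishes the proof. ∎

### A.2 Proof of Theorem 2

TPS-PCA is unchanged when $\hat U_j$ is multiplied on the right by an orthogonal matrix. We may therefore take $U_j^\top\hat U_j$ to be positive semidefinite. Its eigenvalues then lie in $[\sqrt{1-\delta^2},1]$, and $\|\hat U_j-U_j\|\le\sqrt2\delta$.

Dropping $k$, write $\tilde M=MB+E+D$ with

$$
M=[V,W]C,\quad B=U_\otimes^\top\hat U_\otimes,\quad E=ZU_\otimes,\quad D=Z(\hat U_\otimes-U_\otimes).
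$$

Here $\|B-I\|\le L\delta^2$ and $\|B^{-1}\|\le(4/3)^{L/2}$. Telescoping the Kronecker product shows that each column of $D$ has norm at most $\sqrt2L\delta\|Z\|_{\rm inj}$, with $Z$ viewed as a tensor of order $L+1$. By (F1), $\mathbb E\|D\|^4\lesssim\delta^4(n+p)^2$. Lemma 2 gives both bounds.

If the initializer is independent of the noise, condition on it. Then apply Lemma 2 with $M=[V,W]CB$, $E=Z\hat U_\otimes$ and $\epsilon=\omega=0$. ∎

### A.3 Proof of Theorem 3

***Local packing.*** For $n\ge n_0$, the volume bound gives unit vectors $h_1,\dots,h_m\in\mathbb H$ with pairwise distances at least $1/2$ and $\log m\ge n/8$. For $t\le\pi/4$, put $v_i=v_0\cos t+h_i\sin t$. Then for $i\ne j$,

$$
\ell(v_i,v_j)\ge2\cos^2t\,\sin^2t\,\|h_i-h_j\|^2\ge\tfrac14\sin^2t.\tag{5}
$$

Let $\mathbb S$ be the unit sphere of $\{e_2,\dots,e_d\}^\perp$, a space of dimension $p'=p-d+1$. Under hypothesis $i$, replace the first term of (4) by $\lambda v_i\otimes u_1\otimes\cdots\otimes u_L$, so that $U_j=[u_j,e_2,\dots,e_d]$. Draw $u=(u_1,\dots,u_L)$ uniformly from $\mathbb S^L$, independently across views. All these parameters lie in $\Theta$.

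Let $Y$ be a view restricted to $\{e_2,\dots,e_d\}^\perp$ in every data mode. The remaining entries are independent of $(u,Y)$, and their law does not depend on $i$. Under hypothesis $i$, the posterior of $u$ is $\pi_{v_i}$, where

$$
\pi_w(du)\propto\exp\{\lambda Y_w(u_1,\dots,u_L)\}\,du .
$$

***Transport of the posterior.*** Let $\mathcal G_i$ be the event that $\|Y_w\|_{\rm inj}\le(L+4)\sqrt p$ for the three unit vectors $w$ proportional to $v_0$, $v_i$ and $v_i-v_0$. This event depends only on $Y$. Since $\lambda\le\sqrt p$, (F1) shows that it fails with probability at most $3e^{-9p/2}$.

Let $f$ be a multilinear form. Along a unit-speed geodesic of $\mathbb S^L$ we have $\sum_j\|\dot u_j\|^2=1$ and $\ddot u_j=-\|\dot u_j\|^2u_j$. Therefore

$$
|\dot f|\le\sqrt L\|f\|_{\rm inj},\qquad|\ddot f|\le\Big(\sum_j\|\dot u_j\|\Big)^2\|f\|_{\rm inj}\le L\|f\|_{\rm inj}.
$$

For suitable $c_0$ and $n_0$, the Ricci curvature of $\mathbb S^L$ is $p'-2\ge3p/4$. On $\mathcal G_i$, the Hessians of $\lambda Y_{v_i}$ and $\lambda Y_{v_0}$ have norm at most $L(L+4)\sqrt{c_0}\,p\le p/4$. The gradient of their difference has norm at most $\sqrt L(L+4)\lambda t\sqrt p$.

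Lemma 3 with $\alpha=p/2$ now gives a map $T$ that pushes $\pi_{v_i}$ to $\pi_{v_0}$. It moves every point by at most $\delta$ if

$$
t=\min\Big\{\frac\pi4,\ \frac{\delta\sqrt p}{2\sqrt L(L+4)\lambda}\Big\}.
$$

In each view, let $\hat u=T(u)$ on $\mathcal G_i$ and $\hat u=u$ otherwise. The initializer returns $\hat U_j=[\hat u_j,e_2,\dots,e_d]$, which satisfies (3).

***Kullback–Leibler distance.*** Let $\mathbb P_i$ be the joint law of the data and the initializer under hypothesis $i$. Let $\mathbb Q_i$ have the same law for the data, but draw $\hat u$ from $\pi_{v_0}$ independently in each view. The two conditional laws of $\hat u$ agree when $\mathcal G_i$ holds in all views. Assumption 2 implies $K\le p^L$, so

$$
{\rm TV}(\mathbb P_i,\mathbb Q_i)\le3Ke^{-9p/2}\le1/4 .
$$

Define $\mathbb Q_0$ like $\mathbb Q_i$, but with every $Y$ equal to pure noise. The conditional law of $\hat u$ given the data is the same under $\mathbb Q_0,\dots,\mathbb Q_m$. By Lemma 4 and Assumption 2,

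$$
{\rm KL}(\mathbb Q_i\|\mathbb Q_0)\le2K\lambda^4/p'^L\le\tfrac14\log m.
$$

***Fano's lemma.*** Any test of $i$ has average error at least $1/2$ under the $\mathbb Q_i$, and hence at least $1/4$ under the $\mathbb P_i$. By (5),

$$
\mathcal R_V(\delta)\gtrsim t^2\asymp\min\{1,\delta^2p/\lambda^2\}.
$$

The other term is the lower bound of Qin et al. To obtain it here, keep $u_j=e_1$, return the true loadings, and take $t^2=n/(16K\lambda^2)$. The divergence from the reference parameter is at most $K\lambda^2t^2/2\le\frac14\log m$, and Fano's lemma applies again.

For $\mathcal R_W$, permute the rows of $C^{(1)}$ so that the first term of (4) in view 1 carries a private column. Call that column $v_0$, and vary view 1 only. The private subspaces of odd and even views remain orthogonal, so the parameters stay in $\Theta$. Both arguments then apply with $K$ replaced by one. ∎

### A.4 Proof of Theorem 5

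Write $v,u_1,u_2$ for $V,U_1,U_2$. Let $\mu$ be the semicircle law on $[-2,2]$. Let $\nu_b$ be the law of $s$ when $a_b(s)$ has the Marchenko–Pastur law with ratio $b^2$. A change of variables gives

$$
a_b(s)\,\nu_b(ds)=\mu(ds).\tag{6}
$$

Put $\overline{\rm tr}={\rm tr}/(2p)$, and let $\Pi_1,\Pi_2$ project onto the two blocks of $\mathbb R^{2p}$. Let $G$ be built from a standard Gaussian $p\times p$ matrix as $H_w$ is built from $X_w$. For a fixed block matrix $B$, direct calculation gives

$$
\mathbb E[GBG]=\frac1p\begin{pmatrix}{\rm tr}(B_{22})I&B_{21}^\top\\B_{12}^\top&{\rm tr}(B_{11})I\end{pmatrix}.
$$

If $B$ is a scalar function of $H_w$, its diagonal blocks have equal traces, because $X_wX_w^\top$ and $X_w^\top X_w$ have the same spectrum. For $G$ independent of such a $B$,

$$
\|\mathbb E[GBG\mid B]-\overline{\rm tr}(B)I\|\le\|B\|/p.\tag{7}
$$

Below, $O(\cdot)$ refers to the Euclidean or operator norm, with constants free of $n,p,\delta,t$.

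#### A.4.1 The lower bound

There is nothing to prove if $\beta\ge1$. Otherwise fix $b\in(\beta,\min\{\kappa\beta,1\})$. Take $\epsilon>0$ so small that $b(1\pm\epsilon)$ lie in the same interval.

***Step 1: A prior with a truncated Gaussian posterior.*** Fix orthonormal $v_0,h\in\mathbb R^n$, and let $v$ be one of $v_\pm=v_0\cos t\pm h\sin t$. In each view, independently, take the signal $b\sqrt p\,v\otimes\xi_1\otimes\xi_2$. Here $\xi=(\xi_1,\xi_2)$ has density proportional to

$$
\exp\Big\{\frac p2\big(b^2\|\xi_1\|^2\|\xi_2\|^2-(1+b^2)\|\xi\|^2\big)\Big\}
$$

on the set $\Omega=\{\max_j|\|\xi_j\|^2-1|\le\epsilon\}$. These parameters lie in $\Theta$. The directions $u_j=\xi_j/\|\xi_j\|$ are independent, uniform, and independent of the amplitude.

The likelihood ratio against pure noise is $\exp\{\frac p2(b\,\xi^\top H_v\xi-b^2\|\xi_1\|^2\|\xi_2\|^2)\}$, so the quartic terms cancel. Put $A_w=a_b(H_w)$. Whenever $A_v\succ0$, the posterior of $\xi$ is

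$$
\mathsf N_v=N\big(0,(pA_v)^{-1}\big)\quad\text{conditioned on }\Omega .
$$

Let $Q_\pm$ be the marginal laws of one view. Since $b(1+\epsilon)<1$, Lemma 4 shows that their likelihood ratios against pure noise have bounded second moments. It also gives

$$
4\,{\rm TV}(Q_+,Q_-)^2\le2\sum_{m\ge1}\{b(1+\epsilon)\}^{4m}\big(1-\cos^{2m}(2t)\big)=O(t^2).\tag{8}
$$

By the Cauchy–Schwarz inequality, an event whose probability tends to one under pure noise does so under $Q_\pm$. We may thus check properties of the data under pure noise.

By (F5), with probability tending to one, $\|H_w\|\le3$ and $A_w\succeq\frac12(1-b)^2I$ for $w\in\{v_0,h,v_\pm\}$. Under $\mathsf N_v$, the variable $\|\xi_j\|^2$ then has variance $O(1/p)$. Its mean is $\overline{\rm tr}A_v^{-1}$, which tends to $\int a_b^{-1}d\mu=1$ by (6). Hence $\mathsf N_v(\Omega)\to1$ in probability, and the posterior is within $o_p(1)$ of $\mathsf N_v$ in total variation.

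***Step 2: The transport map.*** Write $A=A_{v_0}$. We use the usual optimal map between Gaussian laws,

$$
T=A^{-1/2}(A^{1/2}A_vA^{1/2})^{1/2}A^{-1/2}.
$$

It satisfies $TAT=A_v$, so it pushes $\mathsf N_v$ to $\mathsf N_{v_0}$.

We have $A_v-A=\mp btH_h+O(t^2)$, and (F3) gives $D:=T-I=O(t)$. Expanding $TAT=A_v$ yields $AD+DA=\mp btH_h+O(t^2)$. Solving this Lyapunov equation,

$$
D=\mp btS+O(t^2),\qquad S=\int_0^\infty e^{-yA}H_he^{-yA}\,dy.\tag{9}
$$

Under pure noise, $H_h$ is independent of $A$. By (7),

$$
\mathbb E\big[p^{-1}\|\Pi_jSA^{-1/2}\|_F^2\,\big|\,A\big]=\int_0^\infty\!\!\int_0^\infty\overline{\rm tr}\big(e^{-(y+y')A}\big)\,\overline{\rm tr}\big(A^{-1}e^{-(y+y')A}\big)\,dy\,dy'+O(1/p).
$$

By (F5), (6) and symmetry, this converges in probability to

$$
\iint\frac{\mu(ds)\mu(ds')}{a_b(s')\{a_b(s)+a_b(s')\}^2}=\mathbb E_b\frac a{(a+a')^2}=\frac1{4\Psi(b)}.
$$

The quantity $p^{-1/2}\|\Pi_jSA^{-1/2}\|_F$ is an $O(1/p)$-Lipschitz function of $X_h$, so it concentrates by (F4). Likewise, for $\xi\sim\mathsf N_v$, the norm $\|\Pi_jD\xi\|$ concentrates around $p^{-1/2}\|\Pi_jDA_v^{-1/2}\|_F$. Since $A_v^{-1/2}=A^{-1/2}+O(t)$, we obtain for $j=1,2$

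$$
\sin\angle\big(\xi_j,(T\xi)_j\big)\le\frac{\|\Pi_jD\xi\|}{\|\xi_j\|}=\frac{bt}{2\sqrt{\Psi(b)}}+O(t^2)+o_p(1).\tag{10}
$$

***Step 3: Two hypotheses.*** Take $t=2(1-\epsilon)\delta\sqrt{\Psi(b)}/b$ with $\delta$ small. The initializer returns the normalized blocks of $T\xi$ if they are defined and satisfy (3). Otherwise it returns the true loadings. This is an admissible randomized rule, because $\xi$ can be drawn from the prior conditionally on the parameter.

By (10), the first case occurs with probability tending to one. Up to $o(1)$ in total variation, the output given the data is therefore a normalized draw from $\mathsf N_{v_0}$ under both hypotheses. By (8), the two joint laws of all data and initializers are within $O(Kt)+o(1)$ of each other.

For $t\le\pi/4$, every unit vector $\hat v$ satisfies

$$
\ell(\hat v,v_+)+\ell(\hat v,v_-)=4-4\cos^2t\,\langle\hat v,v_0\rangle^2-4\sin^2t\,\langle\hat v,h\rangle^2\ge4\sin^2t .
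$$

Hence $\mathcal R_V(\delta)\ge2\sin^2t\,\{1-O(Kt)-o(1)\}$. Divide by $\delta^2$, and let $p\to\infty$, $\delta\to0$, $\epsilon\to0$ and $b\downarrow\beta$ in that order. As $\Psi$ is continuous on $(0,1)$, the limit is $8\Psi(\beta)/\beta^2$.

#### A.4.2 The upper bounds

Changing the sign of $\hat U_j$ changes only the signs of $\tilde v$ and $\check v$. We may thus assume $\langle\hat U_j,u_j\rangle\ge0$ and $C=b\sqrt p$ with $b\in[\beta,\kappa\beta]$. Put

$$
x=(u_1,u_2)/\sqrt2,\qquad\eta=\hat x-x,\qquad H=H_v,
$$

so that $\|\eta\|\le\delta+O(\delta^3)$. Let $\mu_i$ and $\nu_i$ be the moments of $\mu$ and $\nu_b$.

Fix a small $\delta$. We work on the event that the norm bound of Lemma 5 holds and that its finitely many limits used below hold to within $\delta^2$. This event does not involve the initializer, and its probability tends to one uniformly over $\Theta$. Since the loss is bounded, its complement contributes $o(1)$ to the risk.

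***Step 1: Linearization.*** We have $\langle\tilde M/\sqrt p,h\rangle=\hat x^\top H_h\hat x$, so $\tilde M/\sqrt p=bv+O(\delta)$. Thus $\hat b=b+O(\delta)$ and $\tilde v=v+g+O(\delta^2)$, with $g\perp v$ and $g=O(\delta)$.

Define $\zeta^{ij}\in v^\perp$ by $\langle\zeta^{ij},h\rangle=\eta^\top(H^iH_hH^j+H^jH_hH^i)x$ for $h\perp v$. Expanding in $\eta$ and $g$ gives, uniformly over unit $h\perp v$,

$$
\begin{aligned}
\langle F^{ij},h\rangle={}&x^\top H^iH_hH^jx+\langle\zeta^{ij},h\rangle+\sum_{l+m=i-1}x^\top H^lH_gH^mH_hH^jx\\
&+\sum_{l+m=j-1}x^\top H^iH_hH^mH_gH^lx+O(\delta^2).
\end{aligned}
$$

The limits in Lemma 5(ii) are uniform, so they apply to the data-dependent vector $g$. In particular the right side is $O(\delta)$, and $F^{ij}=\nu_{i+j+1}v+O(\delta)$. It follows that

$$
P_{\tilde v}^\perp F^{ij}=P_v^\perp F^{ij}-\nu_{i+j+1}g+O(\delta^2).
$$

Evaluating the two sums by Lemma 5(ii) and collecting the coefficient of $g$ by Lemma 5(iii), we get

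$$
P_{\tilde v}^\perp F^{ij}=\zeta^{ij}-b\nu_i\nu_j\,g+O(\delta^2).\tag{11}
$$

***Step 2: Algorithm 2.*** The vectors in (11) are $O(\delta)$, so replacing $\hat b$ by $b$ in the coefficients costs $O(\delta^2)$. Since $b\sum q_{ij}(b)\nu_i\nu_j=\Gamma(b)$, the correction cancels $g$:

$$
\check v=v+\zeta/\Gamma(b)+O(\delta^2),\qquad\zeta=\sum_{i,j}q_{ij}(b)\zeta^{ij}.
$$

By the symmetry of $q_{ij}$, we have $\langle\zeta,h\rangle=2\eta^\top S_hx$ with $S_h=\sum q_{ij}(b)H^iH_hH^j$. Lemma 5(ii) and (6) give, uniformly over unit $h\perp v$,

$$
\begin{aligned}
\|S_hx\|^2&=\sum q_{ij}q_{i'j'}\mu_{i+i'}\nu_{j+j'}+O(\delta^2)\\
&=\mathbb E_b[a\,\varphi_N(a+a')^2]+O(\delta^2)\le\tfrac12\mathbb E_b\varphi_N(a+a')+O(\delta^2).
\end{aligned}
$$

The last step symmetrizes in $a,a'$ and uses $y\varphi_N(y)\le1$. Consequently

$$
\ell(\check v,v)\le\frac{4\delta^2}{b^2\,\mathbb E_b\varphi_N(a+a')}+O(\delta^3).
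$$

The coefficient of $\delta^2$ is continuous in $b$ and decreases to $8\Psi(b)/b^2$ as $N\to\infty$. By compactness, its maximum over $[\beta,\kappa\beta]$ decreases to $\max_b8\Psi(b)/b^2$. This equals $8\Psi(\beta)/\beta^2$ by Lemma 6.

***Step 3: TPS-PCA.*** For $i=j=0$, the left side of (11) is zero. Since $\|H_hx\|=1+O(\delta^2)$, this gives $\|g\|\le2\delta/\beta+O(\delta^2)$ in every view.

The average projection is $vv^\top+v\bar g^\top+\bar gv^\top+O(\delta^2)$, where $\bar g$ is the average of the vectors $g$. Its leading eigenvector is $v+\bar g+O(\delta^2)$, so the loss is at most $8\delta^2/\beta^2+O(\delta^3)$. Proposition 1 with $\tau=2\delta/(\beta\sqrt{1-\delta^2})$ gives the matching lower bound. ∎

## B. Technical Lemmas

Lemma 1 is a standard expansion (compare Fan et al., 2019). Lemma 2 follows the averaging argument of that paper and of Qin et al. (2026).

**Lemma 1 (Projection expansion).** Let $M$ have rank $r$ and left singular projection $P$. Let $\tilde P$ be the leading rank-$r$ left singular projection of $M+E$. Put $\varepsilon=\|E\|/\sigma_r(M)$ and $J=P^\perp EM^\dagger$. Then $\|\tilde P-P\|\le2\varepsilon$ and $\|\tilde P-P-J-J^\top\|\le12\varepsilon^2$.

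*Proof.* Let $Q,\tilde Q$ be the corresponding right projections, and let $\Delta=\tilde P-P$. Weyl's inequality gives $\|\tilde P^\perp(M+E)\|\le\|E\|$. Hence $\|\Delta\|=\|\tilde P^\perp MM^\dagger\|\le2\varepsilon$, and likewise $\|\tilde Q^\perp Q\|\le2\varepsilon$.

The matrix $\tilde P^\perp(M+E)M^\dagger=\tilde P^\perp(M+E)\tilde Q^\perp QM^\dagger$ therefore has norm at most $2\varepsilon^2$. So

$$
\Delta P=\tilde P^\perp EM^\dagger-\tilde P^\perp(M+E)M^\dagger
$$

is within $4\varepsilon^2$ of $J$. Conclude from $\Delta=\Delta P+P\Delta+\Delta^2$. ∎

**Lemma 2 (Aggregation).** Suppose $\tilde M^{(k)}=M_kB_k+E_k+D_k\in\mathbb R^{n\times d^L}$, where:

- $M_k$ is deterministic, has column space ${\rm span}[V,W^{(k)}]$, and has nonzero singular values of order $\lambda$;
- the $E_k$ are independent standard Gaussian matrices;
- $\|B_k-I\|\le\epsilon\lesssim1$, $\|B_k^{-1}\|\lesssim1$ and $\mathbb E\|D_k\|^4\le\omega^4$, with arbitrary dependence on the $E_k$.

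Then TPS-PCA satisfies

$$
\mathbb E\ell(\hat V,V)\lesssim\frac n{K\lambda^2}+\frac{n^2}{\lambda^4}+\frac{\epsilon^2n+\omega^2}{\lambda^2},\qquad\mathbb E\ell(\hat W^{(k)},W^{(k)})\lesssim\frac{n+\omega^2}{\lambda^2}.
$$

If $\epsilon=0$, only the lower bound on the singular values is needed.

*Proof.* The loss is bounded, so we may assume $\omega\le\lambda$. By (F3), $\|(M_kB_k)^\dagger-M_k^\dagger\|\lesssim\epsilon/\lambda$. Put $P_k=P_V+P_{W^{(k)}}$ and $J_k=P_k^\perp E_kM_k^\dagger$. Lemma 1 applied to $M_kB_k$ gives $\tilde P^{(k)}-P_k=J_k+J_k^\top+R_k$. The remainder has bounded rank, so

$$
\|R_k\|_F\lesssim\frac{\epsilon\|E_k\|+\|D_k\|}\lambda+\frac{\|E_k\|^2+\|D_k\|^2}{\lambda^2}.
$$

The $J_k$ are independent and centered, so $\mathbb E\|K^{-1}\sum_kJ_k\|_F^2\lesssim n/(K\lambda^2)$. Also $\mathbb E\|E_k\|^4\lesssim n^2$. The matrix $K^{-1}\sum_kP_k$ has leading projection $P_V$ and eigengap at least $\theta$. Now (F2) gives the first bound.

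For the second, apply (F2) to $P_V^\perp P_kP_V^\perp=P_{W^{(k)}}$. This yields

$$
\|P_{\hat W^{(k)}}-P_{W^{(k)}}\|_F\le2\|\tilde P^{(k)}-P_k\|_F+4\|P_{\hat V}-P_V\|_F .
$$

Use Lemma 1, the first bound, and $\lambda^2\ge n$. ∎

Lemma 3 is a manifold version of Proposition 1.1 of Khudiakova et al. (2024). The proof combines the flow of Moser (1965) with the curvature criterion of Bakry and Émery (1985). Gheissari and Jagannath (2019) applied that criterion to spherical spin glasses.

**Lemma 3 (Uniform transport).** On a compact connected Riemannian manifold without boundary, let $f_0,f_1$ be smooth functions with ${\rm Ric}-\nabla^2f_i\succeq\alpha I$ for some $\alpha>0$. Then a map $T$ pushes $\pi_0\propto e^{f_0}$ to $\pi_1\propto e^{f_1}$ and satisfies

$$
\sup_u{\rm dist}(u,Tu)\le\|\nabla(f_1-f_0)\|_\infty/\alpha .
$$

*Proof.* Put $f=f_1-f_0$, $f_s=f_0+sf$, $\pi_s\propto e^{f_s}$ and $\mathcal L_s=\Delta+\nabla f_s\cdot\nabla$. The elliptic equation $\mathcal L_s\phi_s=\int f\,d\pi_s-f$ has a unique solution with $\pi_s$-mean zero, and it is smooth in $(s,u)$. Then $\partial_s\pi_s+{\rm div}(\pi_s\nabla\phi_s)=0$. So the time-one flow $T$ of $\nabla\phi_s$ pushes $\pi_0$ to $\pi_1$.

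At a maximum of $\|\nabla\phi_s\|^2$, Bochner's formula gives

$$
0\ge\tfrac12\mathcal L_s\|\nabla\phi_s\|^2=\|\nabla^2\phi_s\|_F^2-\langle\nabla\phi_s,\nabla f\rangle+({\rm Ric}-\nabla^2f_s)(\nabla\phi_s,\nabla\phi_s).
$$

Hence $\|\nabla\phi_s\|_\infty\le\|\nabla f\|_\infty/\alpha$, which bounds the speed of the flow. ∎

In our application $f_0$ and $f_1$ are linear in the data. The map $T$ then depends smoothly on the data, so the initializer is measurable.

The next lemma is the usual second moment calculation for spiked tensors (see Perry et al., 2020).

**Lemma 4 (Second moment).** Let $Y=\rho\,v\otimes u_1\otimes\cdots\otimes u_L+Z$, where $v$ is a unit vector and $Z$ is standard Gaussian. Let $\rho\in[0,\bar\lambda]$ be random, let the $u_j$ be uniform on the unit sphere of $\mathbb R^q$, and let all of these be independent. Write $\Lambda_v$ for the likelihood ratio of $Y$ against pure noise. Then, under pure noise,

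$$
\mathbb E\Lambda_v\Lambda_{v'}=1+\sum_{m\ge1}c_m\langle v,v'\rangle^{2m},\qquad0\le c_m\le\begin{cases}q^{2-L}(\bar\lambda^2/q)^{2m},&L\ge2,\\(\bar\lambda^4/(2q))^m/m!,&L=1.\end{cases}
$$

If $\bar\lambda^2\le q/2$, the divergence of $Y$ from pure noise is at most $2\bar\lambda^4/q^L$.

*Proof.* With primes denoting independent copies, Gaussian integration gives

$$
\mathbb E\Lambda_v\Lambda_{v'}=\mathbb E\exp\Big\{\rho\rho'\langle v,v'\rangle\prod_j\langle u_j,u_j'\rangle\Big\}.
$$

Odd terms of the series vanish, and $c_m\le\bar\lambda^{4m}y_m^L/(2m)!$ with $y_m=\mathbb E\langle u_1,u_1'\rangle^{2m}$. Use $y_m\le(2m-1)!!/q^m$ for at most two factors and $y_m\le1/q$ for the others. For $L\ge2$, also use $\{(2m-1)!!\}^2\le(2m)!$. Finally, the divergence is at most $\log\mathbb E\Lambda_v^2$. ∎

Part (i) below is a familiar finite-rank perturbation calculation (compare Benaych-Georges and Nadakuditi, 2012).

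**Lemma 5 (Limiting moments).** In the setting of Section A.4.2, $\sup_{\|w\|=1}\|H_w\|\le\kappa\beta+3$ with probability tending to one. For fixed $i,j,m\ge0$ the following hold. Limits are in probability, uniformly over $\Theta$.

(i) $\overline{\rm tr}H^m\to\mu_m$ and $x^\top H^mx-\nu_m\to0$.

(ii) Uniformly over unit $g,h\perp v$, we have $x^\top H^iH_hH^jx\to0$ and

$$
x^\top H^iH_gH^mH_hH^jx-\langle g,h\rangle\mu_m\nu_{i+j}\to0 .
$$

(iii) $\displaystyle\nu_{i+j+1}-\sum_{l+m=i-1}\mu_m\nu_{l+j}-\sum_{l+m=j-1}\mu_m\nu_{l+i}=b\nu_i\nu_j$.

*Proof.* The norm bound follows from (F1) and $n=o(p)$.

(i) Write $H=G+b(xx^\top-\bar x\bar x^\top)$ with $\bar x=(u_1,-u_2)/\sqrt2$. The trace limit follows from (F5). By (F5) and the invariance of the noise under left and right rotations, $x^\top G^mx\to\mu_m$ and $x^\top G^m\bar x\to0$.

Expand $H^m$. Every word containing $\bar x$ vanishes in the limit. The remaining words show that the spectral measure of $H$ at $x$ converges to a compactly supported law $\nu$ with Cauchy transform

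$$
\gamma_b(z)=\frac{\gamma(z)}{1-b\gamma(z)},\qquad\text{where }\gamma(z)=\int\frac{\mu(ds)}{z-s}\text{ satisfies }z=\gamma+\frac1\gamma .
$$

Since $a_b(z)=(1-b\gamma)(1-b/\gamma)$, we find

$$
\int\frac{a_b(s)\,\nu(ds)}{z-s}=a_b(z)\gamma_b(z)+b=\gamma(z).
$$

So $\nu$ satisfies (6). That equation determines a probability measure, so $\nu=\nu_b$. The convergence is uniform because the law of the moments depends only on $b$, and they are polynomials in $b$ with convergent coefficients.

(ii) Condition on $H$, which is independent of $(H_h)_{h\perp v}$. The first expression is a linear form in $h$ with independent Gaussian coefficients of variance $O(1/p)$. Its supremum is $O_p(\sqrt{n/p})$.

For fixed $g,h$, the second is a quadratic form of bounded norm in $(H_gH^ix,H_hH^jx)\in\mathbb R^{4p}$. This vector is centered Gaussian with covariance of norm $O(1/p)$. By (7), the form has mean

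$$
\langle g,h\rangle\{\overline{\rm tr}(H^m)\,x^\top H^{i+j}x+O(1/p)\}.
$$

By (F4), a deviation of $\epsilon\le1$ has probability at most $2e^{-cp\epsilon^2}$. The deviation is bilinear in $(g,h)$. A union bound over two $1/4$-nets, each of size at most $9^n$, finishes the proof because $n=o(p)$.

(iii) For large $|z|$ and $|w|$, the formulas in (i) give

$$
\Phi:=\sum_{i,j}\frac{\nu_{i+j}}{z^{i+1}w^{j+1}}=\frac{\gamma_b(z)-\gamma_b(w)}{w-z}=\frac{\gamma_b(z)\gamma_b(w)}{1-\gamma(z)\gamma(w)}.
$$

The generating function of the left side of (iii) is therefore

$$
\{z-\gamma(z)-\gamma(w)\}\Phi-\gamma_b(w)=\Big(\frac{\gamma_b(z)}{\gamma(z)}-1\Big)\gamma_b(w)=b\gamma_b(z)\gamma_b(w).
$$

Comparing coefficients proves the identity. ∎

**Lemma 6 (The function $\Psi$).** On $(0,1)$, $\Psi$ is continuous and nonincreasing, takes values in $(0,1)$, and has $\Psi(0+)=1$. It vanishes on $[1,\infty)$. As $b\uparrow1$, $1/\Psi(b)\sim(4/\pi)\log\{1/(1-b)\}$.

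*Proof.* For $b<1$, the law $f_b$ has mean one and support $[(1-b)^2,(1+b)^2]$. With (6) and Jensen's inequality, this gives continuity, $0<\Psi<1$ and $\Psi(0+)=1$.

Write $f_b(a)=\sqrt{Q_b(a)_+}/(2\pi a)$, where $Q_b$ is quadratic with leading coefficient $-b^{-4}$. For $b<b'<1$, both $Q_b$ and $Q_b-Q_{b'}$ are concave. So $\{f_b>f_{b'}\}$ is an interval.

Given a convex function $\psi$, subtract the affine function that agrees with it at the endpoints of this interval. The two laws have equal means, so $\int\psi\,(f_{b'}-f_b)\ge0$. Applying this to each argument of $2/(a+a')$ proves monotonicity.

For $b>1$, the atom at zero gives $\Psi(b)=0$. For $b\le1$, the variable $y=\sqrt a$ has density

$$
\frac{\sqrt{\{y^2-(1-b)^2\}\{(1+b)^2-y^2\}}}{\pi b^2y}\quad\text{on }[1-b,1+b].
$$

This density is at most $2/(\pi b^2)$. It tends to $2/\pi$ when $1-b\ll y\ll1$. Integrating $2/(y^2+y'^2)$ in polar coordinates gives divergence at $b=1$. As $b\uparrow1$, it gives the asymptotic value $2(2/\pi)^2(\pi/2)\log\{1/(1-b)\}$. ∎

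## C. Useful Results

**(F1)** A standard Gaussian tensor with mode dimensions $q_1,\dots,q_m$ satisfies $\mathbb P(\|Z\|_{\rm inj}>\sum_j\sqrt{q_j}+s)\le e^{-s^2/2}$ for $s\ge0$. This follows from Gaussian concentration and the Sudakov–Fernique inequality, using $1-\prod_j\rho_j\le\sum_j(1-\rho_j)$ for $|\rho_j|\le1$.

**(F2)** (Vu et al., 2013, from Lemma 3.1.) Let $P,\hat P$ be leading rank-$r$ eigenprojections of symmetric matrices $\Sigma,\hat\Sigma$. If the $r$-th eigengap of $\Sigma$ is $\gamma>0$, then $\|\hat P-P\|_F\le2\|\hat\Sigma-\Sigma\|_F/\gamma$.

**(F3)** If $A$ and $B$ have equal rank, then $\|A^\dagger-B^\dagger\|\le2\|A^\dagger\|\|B^\dagger\|\|A-B\|$ (Wedin, 1973). If $A,B\succeq cI$ with $c>0$, then $\|A^{1/2}-B^{1/2}\|\le\|A-B\|/(2\sqrt c)$.

**(F4)** Let $z$ be a standard Gaussian vector. A $c$-Lipschitz function of $z$ has variance at most $c^2$. For an absolute constant $c'>0$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states

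$$
\mathbb P(|z^\top Bz-{\rm tr}B|>s)\le2\exp\{-c'\min(s^2/\|B\|_F^2,\ s/\|B\|)\}.
$$

**(F5)** (Bai and Silverstein, 2010.) For $G$ as in Section A.4, $\|G\|\to2$ and the empirical spectral law of $G$ converges weakly to $\mu$, both in probability.
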